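# Planning Width for Non-Deterministic and Probabilistic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical planning problems of bounded width are solved in polynomial time by the IW algorithm. Bonet and Geffner left open whether width extends to non-deterministic problems so that this guarantee survives and standard domains still have small width. We give such an extension. The direct generalization of the classical definition makes planning NP-hard at width 1. Our definition asks instead for small tuples of literals that explain both why the solvable contingencies are solvable and why the others are not. The resulting width never exceeds the classical width on deterministic problems. It is at most 3 in Blocksworld with slipping blocks and goal $on(x,y)$, and in Tireworld on acyclic maps.

Given a constant bound on the width, a nested form of IW decides whether a strong cyclic solution exists, and executes one, in deterministic polynomial time per step. This holds even when every solution reaches exponentially many states. Unless P = NP, the guarantee cannot be obtained from either half of the definition alone, nor by a planner that is also sound on problems of larger width.

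For probabilistic problems with unit costs, suppose that values attached to tuples of size $k$ certify the optimal expected cost from above and from below. We show that a single run of IW($2k$) then determines this cost. For fixed $k$, it can be computed exactly in time polynomial in the problem size and in a given bound on the finite values of the upper certificate.

## 1. Introduction

The procedure IW($k$) is a breadth-first search that discards every state in which no tuple of at most $k$ atoms is true for the first time. For fixed $k$ it runs in polynomial time, and it solves all classical problems of width at most $k$ (Lipovetzky & Geffner, 2012). Bonet and Geffner (2023) relate width to general policies and use it to measure the quality of subgoal decompositions.

Their theory covers deterministic actions only. They close with the problem of defining width for non-deterministic domains under two requirements: bounded width must imply polynomial time, and familiar benchmarks must have bounded width for suitable goals.

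The obstacle is that pruning changes its meaning. A classical planner that prunes a state gives up an option. A planner for fully observable non-deterministic (FOND) problems that prunes a state ignores something that can happen. Yet it has to prune, since a solution may reach exponentially many states, and a single dead end among them invalidates the solution.

We show that outcomes can be pruned by novelty, with no loss of exactness, when dead ends also have an explanation in terms of small tuples. Width then has two sides. An *admissible set* explains why a state is solvable, and a *blocking sequence* explains why it is not. The results are as follows.

- **Strong cyclic planning.** Given a constant $k$ that bounds the width, a nested IW search solves FOND problems exactly, in deterministic polynomial time per step (Theorem 11). It uses only a simulator, is given neither explanation, and needs no bound on the length of executions.
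- **Scope.** The width is bounded for deterministic problems of bounded classical width, and for problems without dead ends whose determinization has bounded classical width from every state (Theorem 8). It is also bounded in several domains with dead ends (Theorem 9, Examples 2 and 3).
- **Necessity.** With either side alone, the problem is NP-hard (Theorem 12).
- **Optimal probabilistic planning.** Under a quantitative two-sided condition, the optimal expected cost is computed exactly and without sampling (Theorem 16). The time is polynomial when the tuple size is fixed and the costs in the upper certificate are polynomially bounded.

These are guarantees for problems that meet the stated bound. On other problems the algorithms may answer incorrectly, and Theorem 12 shows that for strong cyclic planning this cannot be avoided unless P = NP.

Section 2 reviews the planning model. Sections 3 and 4 present the width and the algorithm, and Sections 5 and 6 treat probabilities and serializations. We end with a summary, limitations, and related work.

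## 2. Planning

A FOND problem $P$ has $N$ atoms, a non-goal initial state $s_0$, a goal test, and a non-empty set $F(a,s)$ of outcomes for each action $a$ applicable in a state $s$. Goal states are terminal. The problem $P[s]$ is $P$ with initial state $s$.

A *transition* is a triple $(s,a,s')$ with $s'\in F(a,s)$, and $b$ bounds the number of transitions out of a state. A *tuple* is a set of literals. The *size* of a collection of tuples is the largest cardinality of a member. There are at most
$$M=(2N+1)^k$$
tuples of size at most $k$. In running times, generating an outcome and testing a tuple or the goal count as one operation each. For STRIPS problems, $b$ and the cost of these operations are polynomial in the size of the ground problem.

A *plan* from $s$ is a sequence of transitions from $s$ to a goal state. Plans are thus solutions of the all-outcome determinization, in which the agent chooses the outcomes. A state with no plan is *hopeless*.

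The **side states** of a transition $(s,a,s')$ are the non-goal states in $F(a,s)\setminus\{s'\}$, and those of a plan are the side states of its transitions. A **contingency** of $P$ is a side state of a transition out of a reachable state. The **decision states** are $s_0$ and the contingencies. A deterministic problem has no contingencies.

A finite-memory controller is *strong cyclic* if, from every pair of state and memory that it can reach, one of its executions reaches the goal (cf. Cimatti et al., 2003). Equivalently, it reaches the goal with probability 1 when outcomes have fixed positive probabilities. A state $s$ is *alive* if $P[s]$ has such a controller, and *dead* otherwise. The problem is *solvable* if $s_0$ is alive. A transition is *safe* if its side states are alive.

We use the standard fixed-point description of alive states in the following form.

**Lemma 1** (Alive states).

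1. *Let $Z$ be a set of states, each with a chosen plan whose side states are in $Z$. Consider the controller that follows the current plan and, on arriving at a side state, switches to the plan of that state. It is strong cyclic from every state in $Z$.*
2. *Let $Z_0$ be the reachable states, and let $Z_{i+1}$ be those that have a plan with all side states in $Z_i$. The sets $Z_i$ decrease to the set of reachable alive states.*

*Proof.* In the first claim, the rest of the current plan is always an execution that reaches the goal.

The sets $Z_i$ decrease by monotonicity, and the first claim applies to their limit. Conversely, take a strong cyclic controller for $s$ and one of its executions that reaches the goal. The controller can reach the side states of this execution, so they are alive. By induction, every reachable alive state is in every $Z_i$. ∎

The *level* of a dead state is the $i$ for which it lies in $Z_i\setminus Z_{i+1}$. Level 0 means hopeless. Every plan from a dead state has a dead side state of smaller level.

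For a set $E$ of transitions, **IW($k$) from $s$ over $E$** is a breadth-first search along $E$. It returns a plan when it dequeues a goal state. It expands any other dequeued state only if the state makes true a tuple of size at most $k$ that is false in all states expanded before. There are at most $M$ expansions. The search is *unrestricted* if $E$ contains all transitions.

In a deterministic problem, a set of reachable atom tuples is *classically admissible* if two conditions hold. One of its members is true initially. Each optimal plan for a member is either optimal for the problem or becomes, with one more action, an optimal plan for another member. The *classical width* is the least size of such a set, except that it is 0 for problems solvable in one step and $\infty$ for unsolvable ones (Bonet & Geffner, 2023).

## 3. Width

Safe plans are often longer than risky ones. We therefore begin by replacing the optimal costs in classical admissibility with deadlines.

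**Definition 2** (Guides). *Let $E$ be a set of transitions. An **$E$-guide** for a state $s$ is a set $G$ of tuples with deadlines $n(t)\in\mathbb N$ such that:*

1. *some tuple in $G$ is true in $s$, and*
2. *if a non-goal state $s_1$ makes $t\in G$ true and is reachable from $s$ by at most $n(t)$ transitions, in $E$ or not, then some transition in $E$ leads from $s_1$ to a goal state or to a state that makes true some $t'\in G$ with $n(t')>n(t)$.*

Allowing more transitions can hurt IW, since the new states use up tuples. A guide protects against this.

**Lemma 3** (Completeness of IW). *If $s$ has an $E$-guide of size at most $k$, then IW($k$) from $s$ over any $E'\supseteq E$ finds a plan.*

*Proof.* Suppose that the search fails. Call $t\in G$ timely if it is true in a node enqueued at depth at most $n(t)$. The root provides a timely tuple. Let $t$ be one with the largest deadline.

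The first dequeued node that makes $t$ true has depth at most $n(t)$ and is not a goal, so it is expanded. By condition 2, one of its successors is a goal or makes a tuple with a larger deadline timely. Both cases are contradictions. ∎

The two sides of width are dual. On one side, *some* plan has *all* its side states among the marked states. On the other, *every* plan has *some* side state that is already known to be dead.

Given a set $T$ of tuples, a contingency is **$T$-marked** if it is not hopeless and makes a tuple in $T$ true. Let $E_T$ be the set of transitions whose side states are all $T$-marked.

**Definition 4** (Admissible sets). *A set $T$ of size at most $k$ is **$k$-admissible** for $P$ if $s_0$ and every $T$-marked contingency have $E_T$-guides of size at most $k$.*

The guides may differ from one contingency to another.

**Definition 5** (Blocking sequences). *A possibly empty sequence $u_1,\dots,u_m$ of tuples is **blocking** for $P$ if:*

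1. *every plan from $s_0$ has a side state that is hopeless or makes some $u_j$ true, and*
2. *every plan from a contingency that makes $u_i$ true has a side state that is hopeless or makes some $u_j$ with $j<i$ true.*

No tuples are needed to explain why a state is hopeless.

**Lemma 6.** *If $T$ is $k$-admissible for $P$, then $s_0$ and all $T$-marked contingencies are alive. If $P$ has a blocking sequence, then $s_0$ is dead.*

*Proof.* In the first case, Lemma 3 gives each of these states a plan over $E_T$, and Lemma 1 applies.

For the second, recall that an alive state has a plan whose side states are alive. By induction on $i$, the contingencies that make $u_i$ true are dead. Hence $s_0$ is dead. ∎

**Definition 7** (Width). *The **width** $w(P)$ of a FOND problem is the least $k$ such that, for every decision state $s$, the problem $P[s]$ has a $k$-admissible set or a blocking sequence of size at most $k$. A class has bounded width if one $k$ serves for all its problems.*

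### 3.1 Problems of Small Width

**Theorem 8** (Relation to classical width). *Suppose that every dead contingency of $P$ is hopeless, and that every alive decision state has a guide of size at most $k$ over the safe transitions. Then $w(P)\le k$. In particular:*

1. *the width of a deterministic problem is at most its classical width, and*
2. *$w(P)\le k$ if $P$ has no reachable dead states and its determinization has classical width at most $k$ from every decision state.*

*Proof.* For an alive decision state, let $T$ contain only the empty tuple. The marked contingencies are then the alive ones, and $E_T$ is the set of safe transitions, so $T$ is $k$-admissible. For a dead decision state, the empty sequence is blocking.

In the two special cases all transitions are safe. A classically admissible set is a guide when $n(t)$ is the optimal cost of $t$. Indeed, a non-goal state that makes $t$ true within $n(t)$ steps ends an optimal plan for $t$, and that plan extends to a tuple of cost $n(t)+1$. For problems solvable in one step, use the empty tuple with deadline 0. ∎

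> **Example 1: Blocksworld with slipping blocks**
>
> - The actions *unstack* and *stack* may drop the block on the table, *pickup* may have no effect, and *putdown* is deterministic. The goal is $on(x,y)$. Every state has a plan, so every state is alive by Lemma 1.
> - Suppose that the hand is empty. List the $m$ blocks above $x$ from the top down, followed by the remaining blocks above $y$ from the top down, as $B_1,\dots,B_\ell$.
> - Let $t_0$ be empty. For $i\ge1$, let $t_i$ contain $ontable(B_i)$, and also $ontable(B_m)$ if $0<m<i$. Give $t_i$ deadline $i$.
> - Reaching $t_i$ requires unstacking each of $B_1,\dots,B_i$. Doing so in $i$ steps requires dropping them all. Exactly one state therefore makes $t_i$ true by its deadline, and for $i<\ell$ one more drop gives $t_{i+1}$.
> - The tuple $\{hold(x),clear(y)\}$, with deadline $\ell+1$, completes the guide.
> - If a block $h$ is held at the start, add $ontable(h)$ to each $t_i$, raise all deadlines by one, and prepend the empty tuple. By Theorem 8, the width is at most 3.

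A second source of small width allows dead states of any level. Recall that *bisimilarity* is the coarsest equivalence on reachable states that separates goal from non-goal states and has the following property: for any two equivalent states, each action at one is matched by an action at the other whose outcomes meet the same classes.

Call $P$ **$k$-local** if every reachable non-goal state $s$ makes true a tuple $\tau(s)$ of size at most $k$ such that all reachable non-goal states that make $\tau(s)$ true are bisimilar to $s$. The atoms in $\tau(s)$ may vary with $s$.

**Theorem 9** (Local problems). *If $P$ is $k$-local, then $w(P)\le k$. In particular, $w(P)\le N$ for every $P$.*

*Proof.* If the side states of a plan are in $Z_i$, the states along the plan are in $Z_{i+1}\subseteq Z_i$. Thus $Z_{i+1}$ consists of the states with a plan whose actions have *all* their outcomes in $Z_i$. By induction, each $Z_i$ is a union of bisimilarity classes. Bisimilar dead states therefore have the same level. Bisimilar alive states have the same length $\delta(s)$ of a shortest plan over safe transitions.

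For an alive decision state, let $T$ consist of the tuples $\tau(s)$ of alive states. Then $E_T$ is the set of safe transitions. With deadlines $n(\tau(s))=\max\delta-\delta(s)$, the set $T$ is itself a guide for every alive non-goal state.

For a dead decision state, list the tuples $\tau(s)$ of dead states by increasing level. This sequence is blocking.

Complete valuations show that every problem is $N$-local. ∎

> **Example 2: Tireworld**
>
> - A car moves on an acyclic road map, as in Triangle Tireworld (Little & Thiébaux, 2007). Each move may cause a flat tire. A flat, and only a flat, can be replaced by using up a spare at the current location.
> - The spares ahead of the car are untouched, and those behind it cannot be reached. The location, the condition of the tire, and the presence of a spare at that location determine the bisimilarity class. The width is at most 3, or 4 if the car can carry a spare.
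> - Shortest plans may be unsafe. Moreover, if every safe route has at least $n$ moves and spares cannot be carried, every solution reaches at least $2^{n-1}$ states, one for each pattern of flats.

### 3.2 Counters

As in the classical case, width depends on the atoms available. A useful addition is a *counter*. For an easily recognized set of transitions, atoms $\#=0,\dots,\#=B$ record how many of them have occurred, up to a cap $B$. Counters change neither solvability nor costs.

We write $P[s]^\#$ for $P[s]$ with counters that start at zero, and $w^\#(P)$ for the width obtained by using $P[s]^\#$ in Definition 7. The number $N$ then includes the counter atoms.

> **Example 3: Blocksworld with fuses**
>
> - The goal is $clear(x)$. The only non-deterministic action is *unstack*, which needs at least one fuse, always lifts the block, and may blow a fuse. Consider a state with $r$ fuses and blocks $B_1,\dots,B_\ell$ above $x$, from the top down. Let $\#_u$ and $\#_s$ count *unstack* and *stack* actions, with a cap above the number of blocks.
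> - If $r\ge\ell$, take the tuples $\{clear(B_{i+1}),\ \#_u=i,\ \#_s=0,\ fuses=r'\}$ with $i<\ell$ and $r'\ge\ell-i$. Each forces the blocks above $x$ to be exactly $B_{i+1},\dots,B_\ell$. These tuples form an admissible set. To obtain the guides, add a literal for the hand, with deadline $2i$ when it is full and $2i+1$ when it is empty.
> - If $r<\ell$, take the tuples $\{\#_u=i,\ fuses=r-i\}$ for $i=r,r-1,\dots,1$. The goal needs at least $\ell$ *unstack* actions in total, so a plan from the root or from one of these tuples contains an *unstack* that keeps its fuse. The side state of the first such action makes an earlier tuple true. The sequence is blocking.
> - Hence $w^\#(P)\le5$, while the levels of dead states are unbounded over the class.

## 4. Algorithm NIW($k$)

The algorithm NIW($k$), for nested IW, applies novelty at two levels. An inner search finds plans. An outer search examines the side states of these plans and ignores those that are not novel. A set $A$ holds the tuples that may still belong to an admissible set.

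> **Algorithm 1: NIW($k$)**
>
> 1. Let $A$ be the set of all tuples of size at most $k$.
> 2. *Start a round.* Let $E$ be the set of transitions each of whose side states makes a tuple in $A$ true and is solved by unrestricted IW($k$). Membership in $E$ is tested on demand.
> 3. Run IW($k$) from $s_0$ over $E$. If it fails, return **DEAD**.
> 4. Put the side states of the plan in a queue, and set $Seen=\emptyset$.
> 5. While the queue is not empty, dequeue a state $s$ and do the following.
>    - (a) If all tuples of size at most $k$ that are true in $s$ are in $Seen$, discard $s$.
>    - (b) Otherwise, add them to $Seen$ and run IW($k$) from $s$ over $E$. If it finds a plan, enqueue its side states.
>    - (c) If that search fails, delete from $A$ all tuples true in $s$, and go to step 2.
> 6. Return **ALIVE**.

**Theorem 10** (Correctness of NIW). *NIW($k$) halts after $O(b^2M^5)$ operations. It returns ALIVE if $P$ has a $k$-admissible set, and DEAD if $P$ has a blocking sequence of size at most $k$.*

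*Proof.* Every queued state is a side state of a transition in $E$. It is therefore a contingency, is not hopeless, and makes a tuple in $A$ true.

*Running time.* Step 5(c) deletes at least one tuple, so there are at most $M+1$ rounds. Step 5(b) enlarges $Seen$, so a round has at most $M+1$ searches over $E$. Each of these expands at most $M$ states and calls unrestricted IW($k$) on at most $bM$ outcomes. One such call takes $O(bM^2)$ operations.

*Admissible sets.* Let $T$ be $k$-admissible. We show that $T\subseteq A$ throughout.

Suppose that this holds at the start of a round. Every $T$-marked contingency has a guide, so unrestricted IW($k$) solves it by Lemma 3. Hence $E_T\subseteq E$. By Lemma 3 again, IW($k$) over $E$ succeeds from $s_0$ and from every $T$-marked contingency.

A state that reaches step 5(c) is thus not $T$-marked. As it is a contingency that is not hopeless, it makes no tuple in $T$ true, and the deletion preserves $T\subseteq A$. Step 3 never fails, so the answer is ALIVE.

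*Blocking sequences.* Let $u_1,\dots,u_m$ be blocking and of size at most $k$, and suppose that the answer is ALIVE. Let $S$ be the set of states on which step 5(b) was run in the last round. A plan was found for $s_0$ and for each state in $S$.

Consider any side state of these plans. It is not hopeless, and it was dequeued. Whether or not it was discarded, each of its tuples of size at most $k$ is true in some state of $S$.

Condition 1 of Definition 5, applied to the plan for $s_0$, now shows that some $u_i$ is true in a state of $S$. Take the least such $i$. Condition 2, applied to the plan of that state, shows that some $u_j$ with $j<i$ is true in a state of $S$. This contradicts the choice of $i$. ∎

The final set $A$ need not be admissible, and the plans of the last round need not be safe. A solution is obtained by using the algorithm as a test.

**Theorem 11** (Bounded width implies polynomial time). *Let $k$ be given and let $w(P)\le k$. Then NIW($k$) decides whether $P$ is solvable. If it is, $P$ has a strong cyclic controller whose next action is computed from $P$ and $k$, deterministically, in $O(b^3M^6)$ operations. The same holds under $w^\#(P)\le k$ for given counters.*

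*Proof.* By Lemma 6 and Theorem 10, NIW($k$) on $P[z]$ correctly classifies every decision state $z$ as alive or dead. It can therefore test whether a transition is safe.

At $s_0$, and whenever a side state occurs, the controller runs IW($k$) over the safe transitions and follows the resulting plan. Let $s$ be an alive decision state. The problem $P[s]$ has no blocking sequence, so it has a $k$-admissible set $T$. The transitions in $E_T$ are safe by Lemma 6, and the search succeeds by Lemma 3. The side states of the plan are again alive decision states. By Lemma 1, the controller is strong cyclic.

One search makes at most $bM$ calls to NIW($k$), which gives the bound. With counters, each search and each test is run on the counted problem rooted at its own initial state. ∎

### 4.1 Both Sides Are Needed

Call a problem *harmless* if all its maximal executions reach the goal in the same number of steps, whatever actions are chosen and whatever outcomes occur.

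**Theorem 12** (Limits). *The following hold for FOND STRIPS problems.*

1. *Consider problems whose first action chooses irrevocably between two subproblems, at least one of which is harmless. Unless P = NP, no polynomial-time algorithm finds the first action of a solution for all of them. This remains so if $P[s]$ has a 1-admissible set for every reachable alive non-goal state $s$.*
2. *Deciding solvability is PSPACE-hard even if the empty sequence is blocking at every dead decision state.*
3. *Unless P = NP, no polynomial-time algorithm accepts all harmless problems of width at most 1 and rejects all unsolvable problems.*

*Proof.* Claim 2 holds because deterministic problems meet its condition, and their solvability is PSPACE-hard (Bylander, 1994).

For a DNF formula $\varphi$ over $x_1,\dots,x_n$, define $P_\varphi$ as follows. Initially only $step_0$ holds. The action $toss_i$ replaces $step_{i-1}$ by $step_i$ and adds either $pos_i$ or $neg_i$, non-deterministically. For each term of $\varphi$, an action achieves the goal when $step_n$ and the atoms for the literals of the term hold.

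The problem $P_\varphi$ is solvable exactly when $\varphi$ is a tautology, and it is then harmless. From an alive state only alive states are reachable. The tuples $\{step_i\}$ form a 1-admissible set at any such state, and with deadlines $i$ they are also the guides. So $w(P_\varphi)\le1$ for tautologies, which proves claim 3.

For claim 1, let $\varphi_0$ and $\varphi_1$ result from fixing $x_1$. Let the first action select one of two disjoint copies $P_{\varphi_0}$ and $P_{\varphi_1}$, with a shared goal atom. If one copy is harmless, its step atoms are 1-admissible at the initial state, with a start atom prepended to the guide. The other alive states are covered as above.

Run the supposed algorithm up to its time bound, and let $i$ be the copy it selects, with $i=0$ if it gives no answer. If $\varphi_{1-i}$ is a tautology, the selection is correct, so $\varphi_i$ is a tautology too. Hence $\varphi$ is a tautology exactly when $\varphi_{1-i}$ is. Repeating this $n$ times decides DNF tautology in polynomial time. ∎

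In the harmless copy, every optimal plan for $step_i$ extends under *both* outcomes to an optimal plan for $step_{i+1}$. The direct generalization of classical admissibility therefore gives the problems in claim 1 width 1. More generally, claim 1 applies to any width measure that is bounded on harmless problems and is not increased by an option the agent can ignore. To guarantee exact solutions in polynomial time, a measure must charge for the options that should be avoided.

## 5. Envelopes for Expected Cost

Let outcomes now have positive rational probabilities $p(s'\mid s,a)$ with a common denominator $q$, and let every action cost 1. The optimal expected cost $V^*(s)$ of reaching the goal is finite exactly at alive states. For a function $x$ on states, define
$$(\mathcal Bx)(s)=\min_a\Big(1+\sum_{s'}p(s'\mid s,a)\,x(s')\Big),$$
where the minimum over no actions is $\infty$. The two sides of width become upper and lower bounds on $V^*$.

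**Definition 13** (Envelopes). *Let $c$ and $d$ assign values in $[0,\infty]$ and $[0,\infty)$, respectively, to the tuples of size at most $k$. Set $c(s)=d(s)=0$ at goal states, and elsewhere*
$$c(s)=\min_{t\text{ true in }s}c(t),\qquad d(s)=\max_{u\text{ true in }s}d(u).$$

1. *The assignment $c$ is **valid on** a set $K$ of non-goal states if $c(s)\ge(\mathcal Bc)(s)$ for all $s\in K$. It is an **upper envelope** if it is valid on all reachable non-goal states.*
2. *The assignment $d$ is a **lower envelope** if $d(s)\le(\mathcal Bd)(s)$ at all reachable non-goal states.*

Envelopes satisfy $d\le V^*\le c$. For $c$, sum the inequalities along the executions of the greedy policy. For $d$, sum them along the executions of any policy of finite expected cost, using that $d$ is bounded.

**Definition 14** (Cost width). *A solvable problem has **cost width at most $k$ with bound $C\in\mathbb N$** if it has envelopes $c$ and $d$ over tuples of size at most $k$ such that $c(s_0)=d(s_0)$ and all finite values of $c$ are at most $C$.*

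The envelopes are required to meet only at $s_0$. They may be far from $V^*$ at other states, and the values of $d$ may be arbitrarily large.

> **Example 4: Problems of small cost width**
>
> - Suppose that a solvable problem is $k$-local, where matching actions must also give each bisimilarity class the same probability. Tireworld on acyclic maps is of this kind. Put $c(\tau(s))=V^*(s)$, and $c=\infty$ on other tuples.
> - For the lower envelope, let $V_D=\min(D,\mathcal BV_D)$ be the optimal cost when the agent may give up at price $D$. It is constant on classes. For large $D$ it equals $V^*$ on alive states, as there are finitely many stationary policies. Put $d(\tau(s))=V_D(s)$, and $d=0$ on other tuples. The cost width is at most $k$, with any bound $C$ on the finite values of $V^*$. In Tireworld, $C$ is linear in the number of locations.
> - Now take any deterministic problem with a classically admissible set $T$ of size $k$ and optimal cost $L$. Let each action succeed with probability $p$ and otherwise have no effect. Count the transitions that change the state, with cap $L$.
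> - For $t\in T$ of optimal cost $j<L$, put $c(t\cup\{\#=j\})=(L-j)/p$. For $j<L$, put $d(\{\#=j\})=(L-j)/p$. Other tuples get $\infty$ and 0, respectively.
> - A state that makes $t\cup\{\#=j\}$ true ends an optimal plan for $t$, and repeated extension of that plan reaches the goal at length $L$. No goal state has count below $L$. Both envelope inequalities follow, so the counted problem has cost width at most $k+1$ with bound $\lceil L/p\rceil$.

### 5.1 The IW($2k$) Kernel

Run unrestricted IW($2k$) from $s_0$ until its queue is empty, discarding goal states instead of stopping at them. The **kernel** $K$ is the set of expanded states. It contains $s_0$, has at most $M^2$ states, and has the following property.

> (∗) If two tuples of size at most $k$ are true in a non-goal outcome of a state in $K$, they are true together in some state of $K$.

The kernel is built without looking at probabilities or costs. Even so, an upper bound that has been checked only on the kernel cannot fall below any lower envelope.

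**Theorem 15** (Kernel). *Let $c$ and $d$ be defined over tuples of size at most $k$. If $c$ is valid on $K$ and $d$ is a lower envelope, then $d(s_0)\le c(s_0)$. Consequently, if the cost width is at most $k$, with any bound,*
$$V^*(s_0)=\min\{\,c(s_0): c\text{ is valid on }K\,\}.$$

*Proof.* Call a pair $(t,u)$ of tuples *seen* if both are true in a common state of $K$. Let $\Delta$ be the largest value of $d(u)-c(t)$ over seen pairs. Since $s_0\in K$, it suffices to show that $\Delta\le0$.

Suppose that $\Delta>0$. Every outcome $s'$ of a state in $K$ satisfies $d(s')-c(s')\le\Delta$. For a goal state the difference is 0. For any other state, the tuples that attain $c(s')$ and $d(s')$ form a seen pair by (∗).

Among the seen pairs that attain $\Delta$, choose $(t,u)$ with $c(t)$ smallest. This value is finite. Let $s\in K$ make both tuples true, and let $a$ attain $(\mathcal Bc)(s)$. Then
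$$c(t)\ \ge\ 1+\sum_{s'}p(s'\mid s,a)\,c(s'),\qquad d(u)\ \le\ 1+\sum_{s'}p(s'\mid s,a)\,d(s').$$
Subtracting shows that the average of $d(s')-c(s')$ is at least $\Delta$. So every outcome of $a$ has difference exactly $\Delta$, is not a goal, and yields a seen pair that attains $\Delta$. By the first inequality, some outcome has $c(s')\le c(t)-1$. This contradicts the choice of $t$.

For the last claim, every $c$ valid on $K$ has $c(s_0)\ge d(s_0)=V^*(s_0)$ for the lower envelope of Definition 14. The upper envelope of that definition is valid on $K$ and attains this value. ∎

### 5.2 Exact Costs and Optimal Policies

**Theorem 16** (Exact optimal cost). *Let $k$ and $C$ be given. If $P$ has cost width at most $k$ with bound $C$, the rational number $V^*(s_0)$ can be computed exactly in deterministic time polynomial in $b$, $M$, $C$, and $\log q$.*

*Proof.* Compute $K$, and let $A$ initially contain the tuples of size at most $k$ that are true in some state of $K$. Extend each vector $x\in[0,C+1]^A$ by $\infty$ outside $A$, and extend it to states by taking minima as in Definition 13. Define the monotone map
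$$\Gamma(x)(t)=\min\Big\{\,C+1,\ \max_{s\in K:\ t\text{ true in }s}(\mathcal Bx)(s)\Big\},\qquad t\in A.$$
The algorithm computes the least fixed point $z$ of $\Gamma$ and deletes from $A$ the tuples with $z(t)>C$. It repeats this until nothing is deleted, and returns $z(s_0)$. There are at most $M+1$ phases.

*Correctness.* Let $c$ and $d$ be as in Definition 14. We claim that $A$ always contains the tuples with finite $c$ that are true somewhere in $K$, and that $z\le c$ on them.

Assume the inclusion at the start of a phase, and let $y=\min(C+1,c)$ on $A$. Let $c(t)$ be finite, let $s\in K$ make $t$ true, and let $a$ attain $(\mathcal Bc)(s)$. Each non-goal outcome $s'$ of $a$ makes true a tuple $t'$ with $c(t')=c(s')<\infty$. By (∗) and the inclusion, $t'\in A$, so $y(s')\le c(s')$. Therefore $(\mathcal By)(s)\le c(t)$.

It follows that $\Gamma(y)\le y$, and hence $z\le y$. No tuple with finite $c$ is deleted, which proves the claim.

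In the last phase $z\le C$ on $A$. The cap in $\Gamma$ is then inactive, so $z$ is valid on $K$. Theorem 15 and the claim give $d(s_0)\le z(s_0)\le c(s_0)$, and both ends equal $V^*(s_0)$.

*Approximating $z$.* Let $\beta=1-1/(C+1)$ and $x_i=\Gamma^i(0)$. For $0<\alpha\le1$ we have $\mathcal B(\alpha z)=\alpha\,\mathcal Bz+(1-\alpha)$. Since $z\le C+1$,
$$\Gamma(\alpha z)\ \ge\ \alpha z+(1-\alpha)\ \ge\ \big(1-\beta(1-\alpha)\big)\,z .$$
Also $x_1\ge1\ge(1-\beta)z$. By induction and monotonicity,
$$(1-\beta^i)\,z\le x_i\le z .$$
The denominators in $x_i$ divide $q^i$.

*Recovering $z$ exactly.* For each $t$ with $z(t)<C+1$, fix a state, an action, and tuples of the outcomes that attain the maximum and minima in $\Gamma(z)(t)$. For the other tuples use the equation $z(t)=C+1$. This gives a linear system $z=r+Rz$. The entries of $r$ are positive integers, and $R$ is substochastic with entries that are multiples of $1/q$.

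As $z>0$ and $Rz\le z-1\le\beta z$, the spectral radius of $R$ is below 1, so $I-R$ is invertible. The rows of the integer matrix $q(I-R)$ have $\ell_1$ norm at most $2q$. By Cramer's rule, the entries of $z$ have denominators at most $D=(2q)^M$.

After $O\big((C+1)(M\log 2q+\log(C+2))\big)$ iterations, $x_i$ is within less than $1/(2D^2)$ of $z$. Continued fractions then recover each entry of $z$. ∎

**Theorem 17** (Optimal policies). *Let $k$ and $C$ be given. Suppose that for every reachable non-goal state $s$, the problem $P[s]$ has either cost width at most $k$ with bound $C$, or a blocking sequence of size at most $k$. Then an optimal memoryless policy can be evaluated at each reachable alive state in deterministic time polynomial in $b$, $M$, $C$, and $\log q$. The same holds with $P[s]^\#$ in place of $P[s]$.*

*Proof.* An upper envelope that is finite at the initial state yields a $k$-admissible set. Let $T$ be the tuples with finite $c$. At a state with finite $c$, the greedy action has only outcomes with finite $c$, which are alive, and one of them has a smaller value. So $T$ serves as every guide, with $n(t)$ the number of distinct finite values of $c$ above $c(t)$.

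By Theorem 10, NIW($k$) thus identifies the dead outcomes of the current state. Theorem 16 gives $V^*$ at the other outcomes. Since costs are positive, choosing an action that attains $\mathcal BV^*$ is optimal. ∎

## 6. Serializations

Conjunctive goals often have no small guides, but they can be split into subproblems that do. Let $\prec$ be a relation on states that is testable in polynomial time and has no descending chain of more than $L$ states. A feature-acyclic sketch with $L$ feature valuations defines such a relation (Bonet & Geffner, 2023).

The *subgoals* of $s$ are the goal states and the states $s'\prec s$. Consider $s$ together with all non-goal states obtained from it by repeatedly moving to a reachable subgoal. A **serialized $E$-guide** for $s$ gives each of these states an $E$-guide in which its own subgoals take the place of the goal states.

Let $w_\prec(P)$ be the width obtained by using serialized guides in Definition 4. Plans, side states, and blocking sequences still refer to the goal of $P$.

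**Theorem 18** (Serialized width). *Let $k$ and $\prec$ be given, with $w_\prec(P)\le k$. Then the solvability of $P$ can be decided, and each action of a strong cyclic controller computed if one exists, with a number of operations and tests of $\prec$ that is polynomial in $b$, $M$, and $L$.*

*Proof.* Replace each inner IW($k$) search by the procedure that runs IW($k$) to a subgoal and repeats from there. It makes at most $L$ calls, and any plan it returns uses only permitted transitions. By Lemma 3, it succeeds over every $E'\supseteq E$ from a state with a serialized $E$-guide of size at most $k$.

The proofs of Lemma 6 and Theorems 10 and 11 use no other property of the inner search. The plans now have length at most $LM$, and the bounds grow by a polynomial in $L$. ∎

## 7. Summary of Results and Meaning

- Theorems 8 and 9: the width is at most the classical width on deterministic problems, and at most $k$ on $k$-local problems.
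- Theorems 10, 11, and 18: a known constant bound on the width gives exact strong cyclic planning in polynomial time per step. So does a bound on the serialized width, for a given serialization with chains of polynomial length.
- Theorem 12: neither side suffices alone, unless P = NP.

**Meaning.** Each side justifies one step that would otherwise be unsound. When a contingency defeats the inner search, NIW deletes all its tuples, and the admissible set guarantees that enough tuples survive. When a contingency is not novel, NIW ignores it. The blocking sequence guarantees that, if the problem is unsolvable, a failure appears among the novel contingencies.

- Theorem 15: with cost width at most $k$, the IW($2k$) kernel and its outgoing transitions determine the optimal expected cost.
- Theorems 16 and 17: for fixed $k$ and a polynomial bound $C$, this cost is computed exactly in polynomial time. So is an optimal policy, when every reachable non-goal state has such envelopes or a blocking sequence of size $k$.

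**Meaning.** At any state, one tuple attains the upper bound and another attains the lower bound. Comparing the two bounds requires only a state where both tuples are true, and IW($2k$) keeps such a state for every pair it meets.

## 8. Extensions, Variations, and Limitations

**The bound must be known.** Classical IW can try $k=0,1,2,\dots$ because a plan can be checked. NIW($k$) is correct for every $k\ge w(P)$, but for smaller $k$ it can accept an unsolvable problem or reject a solvable one. By Theorem 12, no planner that is always sound has the guarantee of Theorem 11, unless P = NP.

**Features.** The algorithms use no syntactic property of atoms. Any polynomial collection of Boolean features computable in polynomial time can be added to them.

**Large expected costs.** Theorem 11 holds even if executions take exponential expected time, but Theorem 16 is polynomial in $C$ rather than in $\log C$. The map $\Gamma$ describes a turn-based stochastic game of polynomial size (cf. Condon, 1992). We do not know whether the special structure of these games allows the dependence on $C$ to be removed.

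**Scope.** The exponents in the running times are not optimized, and we report no experiments. We have not shown bounded width for all FOND benchmarks. For example, the argument for Tireworld does not apply to maps with cycles.

## 9. Related Work

**Width.** IW and classical width are due to Lipovetzky and Geffner (2012). We build on the set-based admissibility, envelopes, and serializations of Bonet and Geffner (2023), who pose the question studied here. Width-based lookaheads have been used empirically in stochastic settings (Geffner & Geffner, 2015). Nguyen (2026) shows that classical width is hard to approximate. Our algorithms take a bound as input and do not compute the width.

**FOND planning.** The fixed point in Lemma 1 is standard (Cimatti et al., 2003), and the general problem is EXPTIME-complete (Rintanen, 2004). Building solutions from plans for the determinization, and restarting when a dead end appears, follows NDP and PRP (Kuter et al., 2008; Muise et al., 2012). PRP and SixthSense (Kolobov et al., 2010) generalize dead ends to partial states. NIW adds the pruning of contingencies by novelty, together with a condition under which this is exact.

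Hofmann and Geffner (2024) show that a general FOND policy can be assembled from a general classical policy and a description of the dead ends, and they learn both from examples. Our two sides reflect the same division. Here it is enough that small descriptions exist.

**Value functions and abstractions.** Minima and maxima of weighted basis functions are the representations of max-plus dynamic programming (Akian et al., 2008; Lakshminarayanan & Bhatnagar, 2014; Bach, 2019). Treating an abstraction of a Markov decision process as a game goes back at least to Kwiatkowska et al. (2006), and bisimulation for such processes is studied by Givan et al. (2003). Dong et al. (2019) give regret bounds for a given state aggregation that approximately preserves optimal action values. In Theorem 16 the relevant tuples are unknown, no sampling is used, and the result is exact.

**Proof ideas.** Deleting every candidate that a counterexample contradicts is the elimination method of Valiant (1984) and of Houdini (Flanagan & Leino, 2001). That small certificates for both answers can yield an efficient deterministic procedure is familiar from decision-tree complexity (Blum & Impagliazzo, 1987). The reduction in claim 1 of Theorem 12 is the selector argument of Selman (1982). Maximizing over pairs in Theorem 15 is a discrete relative of the doubling of variables in comparison principles (Crandall & Lions, 1983).

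## 10. Conclusions

Planning width extends to non-deterministic problems once it measures the reasons for failure as well as the ways to succeed. Given a constant bound on this width, strong cyclic planning takes deterministic polynomial time per step. Problems with such a bound include the classical problems of bounded width, as well as domains with dead ends whose solutions all reach exponentially many states. Under the corresponding condition on expected costs, the states kept by IW($2k$) determine the exact optimal value of a probabilistic problem.
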